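# A Self-Adaptive Branching Projection Method for Split Common Null Point Problems with Semimonotone Operators in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We solve the split common null point problem for operators that need not be monotone. The domain space is uniformly convex and uniformly smooth, and the range space is reflexive, smooth and strictly convex. The operators become maximal monotone when one argument is frozen, and their dependence on that argument is controlled, up to unknown constants, by a known gauge of a known compact seminorm. We construct an inertial shrinking projection method with branching cuts that does not use the norm of the linear operator. Whenever a solution exists, the whole sequence converges strongly to one. Its Bregman distance from the starting point is minimal up to a prescribed tolerance, and exactly minimal if the solution set is convex. For the linear gauge, compactness of the seminorm is necessary as well as sufficient for the existence of a convergent deterministic method. Applications are given to compactly perturbed split minimization and equilibrium problems and to the stationary Navier–Stokes equations.

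**Keywords:** split common null point; strong convergence; semimonotone operator; shrinking projection; compact seminorm; quasi-equilibrium problem; Banach space

## 1. Introduction

Consider real Banach spaces $E_1,E_2$, operators $A:E_1\to2^{E_1^*}$ and $B:E_2\to2^{E_2^*}$, and a bounded linear operator $T:E_1\to E_2$. The Split Common Null Point Problem (SCNPP) is to

$$\text{find } z\in E_1 \text{ with } 0\in Az \text{ and } 0\in B(Tz). \tag{1}$$

Split feasibility, minimization and equilibrium problems all have this form. For maximal monotone operators in Hilbert spaces, Byrne et al. [1] proved weak convergence of the scheme

$$x_{n+1}=(I+\lambda A)^{-1}\big(x_n-\gamma T^*(I-(I+\lambda B)^{-1})Tx_n\big),\qquad 0<\gamma<2/\|T\|^2. \tag{2}$$

Takahashi and Takahashi [2] obtained strong convergence in Banach spaces by the shrinking projection method of [3], again with a step size restricted by $\|T\|$. Step sizes free of $\|T\|$ were combined with Polyak's inertial technique [4] by Tang [5] and by Okeke, Jolaoso and Nwokoye [6]. The method of [6] reads

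$$\begin{cases}
w_n=J^{-1}\big(Jx_n+\theta_nJ(x_n-x_{n-1})\big),\\
z_n=J^{-1}\big(Jw_n-\tau_nT^*J(Tw_n-Q^B_{r_n}Tw_n)\big),\\
y_n=J^{-1}\big(\alpha_nJz_n+(1-\alpha_n)JR^A_{\lambda_n}z_n\big),\\
C_{n+1}=\{u\in C_n:\Delta(y_n,u)\le\Delta(z_n,u)\le\Delta(w_n,u)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases} \tag{3}$$

where $\tau_n$ is computed from the current residual (see Section 2 for the notation). Their main theorem states that $\{x_n\}$ converges strongly to the Bregman projection of $x_0$ onto the solution set. It assumes that a solution exists, that both spaces are $p$-uniformly convex and uniformly smooth, and that $A$ and $B$ are maximal monotone. Later self-adaptive methods [7,8] also assume monotonicity, as does the method of Combettes and Nguyen [9] in reflexive spaces.

Less is known without monotonicity. Nonconvex and nonlinear split feasibility problems are treated in finite dimensions in [10–12], where the general guarantees concern stationary points, which need not be solutions. The recent splitting methods of [13,14] admit nonmonotone operators in Hilbert spaces, under quadratic inequalities whose constants must satisfy compatibility conditions. Kanzow and Steck [15] reduce quasi-variational inequalities in Banach spaces to sequences of variational inequalities. Houska and Chachuat [16] compute approximate global minimizers of regular nonconvex problems on bounded subsets of a Hilbert space.

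Methods such as (3) face a basic obstacle, because they keep all solutions inside a convex set $C_n$. For the equation $z^2-1=0$ and $x_0=0$, every such set contains $x_0$, so the iterates never move. This leads to the following question.

**Problem 1.** *How far can monotonicity be weakened if a self-adaptive projection method is still to converge strongly to a solution, from every starting point, whenever a solution exists?*

We study the problem

$$\text{find } z\in E_1 \text{ with } 0\in A_z z \text{ and } 0\in B_z(Tz), \tag{4}$$

where $A_u$ and $B_u$ are maximal monotone for each $u\in E_1$, and their dependence on $u$ is controlled by a gauge of a compact seminorm (Definition 2). Constant families give the problem of [6]. In general $z\mapsto A_zz$ is not monotone, no smallness condition is imposed, and the solution set may be disconnected. Our hypotheses are of a different kind from those of [13,14], which we do not claim to cover.

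Theorem 1 gives a strongly convergent method for (4) when $E_1$ is uniformly convex and uniformly smooth and $E_2$ is reflexive, smooth and strictly convex. The method needs the seminorm and the gauge, but no constants of the problem. It reaches the same limit as in [6] whenever the solution set is convex. Theorem 2 shows that, for the linear gauge, no deterministic method covers the class defined by a noncompact seminorm. To our knowledge both results are new.

Several ingredients are classical. Freezing the compact part of an operator is Browder's idea of semimonotonicity [17], and our hypothesis is a local form of a bound on Vladimirov's pseudo-distance [18]. The main cut is of the kind used in [9,19]. The branching combines disjunctive cuts [20] with the exclusion principle of Lipschitz optimization [21]. The outer iteration is modelled on the proof of the Borwein–Preiss variational principle [22]. The revision of its centers and the adversary arguments follow the finite injury technique of computability theory; see [23] for computability in the convex fixed point setting.

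## 2. Preliminaries

Fix $p>1$. On a smooth Banach space $E$, let $J:E\to E^*$ be the duality mapping determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. We use the same letter on every space. Weak convergence is written $\rightharpoonup$. The Bregman distance is

$$\Delta(u,v)=\tfrac1p\|v\|^p-\tfrac1p\|u\|^p-\langle Ju,v-u\rangle. \tag{5}$$

The function $\Delta(u,\cdot)$ is convex and continuous, and it is coercive uniformly for $u$ in bounded sets. Moreover,

$$0\le\Delta(u,v)\le\langle Ju-Jv,u-v\rangle. \tag{6}$$

If finitely many real numbers $\alpha_i$ have sum $1$ and $Jc=\sum_i\alpha_iJv_i$, then (5) shows that

$$\sum_i\alpha_i\Delta(v_i,\cdot)-\Delta(c,\cdot)\quad\text{is constant.} \tag{7}$$

**Lemma 1** ([24,25]; see also [6, Section 2]). *Let $E$ be uniformly convex and uniformly smooth.*

*(a) $J$ is bijective, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. If $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$, then $x_n\to x$.*

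*(b) For all $M,\eta>0$ there is $\gamma>0$ such that $\|u\|,\|v\|\le M$ and $\Delta(u,v)\le\gamma$ imply $\|u-v\|\le\eta$.*

*(c) On a nonempty closed convex set $D$, the function $\Delta(c,\cdot)$ has a unique minimizer $x=\Pi_Dc$. It is the only point of $D$ with*

$$\langle Jc-Jx,z-x\rangle\le0\quad\text{for all }z\in D, \tag{8}$$

*and it satisfies*

$$\Delta(x,z)\le\Delta(c,z)-\Delta(c,x)\quad\text{for all }z\in D. \tag{9}$$

**Lemma 2** ([24,26]). *Let $E$ be reflexive, smooth and strictly convex, let $A:E\to2^{E^*}$ be maximal monotone, and let $\lambda>0$. For each $x\in E$ there are unique points $y=R^A_\lambda x$ and $s=Q^A_\lambda x$ such that $Jx-Jy\in\lambda Ay$ and $J(x-s)\in\lambda As$.*

The maps $R_\lambda^A$ and $Q_\lambda^A$ are the resolvent and the metric resolvent of $A$.

**Definition 1.** A *gauge* is an increasing homeomorphism $\omega$ of $[0,\infty)$. A seminorm $\nu$ on a Banach space is *compact* if the unit ball of the space is totally bounded with respect to $\nu$.

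Examples are the zero seminorm, every seminorm in finite dimensions, and $\nu(x)=\|Kx\|$ for a compact linear operator $K$.

**Lemma 3** (Terzioğlu [27]). *If $\nu$ is a compact seminorm on $E$, there are $\phi_1,\phi_2,\ldots\in E^*$ whose norms are nonincreasing and tend to $0$, such that*

$$\nu(x)\le\sup_{i\ge1}\langle\phi_i,x\rangle\quad\text{for all }x\in E. \tag{10}$$

The usual statement has absolute values. We have adjoined the negatives of the functionals and reordered the sequence. It follows from (10) that $x_n\rightharpoonup x$ implies $\nu(x_n-x)\to0$.

**Definition 2.** Let $\nu$ be a continuous seminorm on $E_1$ and let $\omega$ be a gauge. A family $(A_u)_{u\in E_1}$ of maximal monotone operators on a Banach space $E$ is *$(\nu,\omega)$-semimonotone* if, for every $M>0$, there is $L>0$ such that the following hold whenever $\|u\|,\|v\|\le M$.

(S1) There are $y\in E$ and $a\in A_uy$ with $\|y\|,\|a\|\le L$.

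(S2) If $a\in A_uy$, $a'\in A_vy'$ and $\|y\|,\|y'\|,\|a\|,\|a'\|\le M$, then
$$\langle a-a',y-y'\rangle\ge-L\,\omega(\nu(u-v)).$$

**Remark 1.** A single gauge serves for all Hölder exponents. Define $\omega$ by $\omega^{-1}(t)=t\exp(-1/t)$. For each $\alpha>0$, the function $t^{\alpha-1}\exp(-\alpha/t)$ is bounded on bounded subsets of $(0,\infty)$. Hence $\tau^\alpha\le C\omega(\tau)$ on bounded intervals.

## 3. Main Results

We work under the following assumptions.

(i) $E_1\ne\{0\}$ is uniformly convex and uniformly smooth, and $E_2$ is reflexive, smooth and strictly convex.

(ii) $T:E_1\to E_2$ is bounded and linear.

(iii) $\nu$ is a compact seminorm on $E_1$, the functionals $\phi_i$ are as in Lemma 3, and $\omega$ is a gauge.

(iv) $(A_u)_{u\in E_1}$ and $(B_u)_{u\in E_1}$ are $(\nu,\omega)$-semimonotone families on $E_1$ and $E_2$, respectively.

Let $\Upsilon$ be the solution set of (4). For $c\in E_1$ put

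$$m(c)=\inf_{z\in\Upsilon}\Delta(c,z),\qquad P(c)=\{z\in\Upsilon:\Delta(c,z)=m(c)\}.$$

Fix $\lambda,r>0$, a bound $\Theta\ge0$ for the inertial parameters, and a unit vector $\bar u\in E_1$. For $w\in E_1$ define

$$y=R_\lambda^{A_w}w,\qquad a=\frac{Jw-Jy}{\lambda},\qquad s=Q_r^{B_w}Tw,\qquad b=\frac{J(Tw-s)}{r}, \tag{11}$$

so that $a\in A_wy$ and $b\in B_ws$. Set

$$g(w)=a+T^*b,\qquad e(w)=\langle a,w-y\rangle+\langle b,Tw-s\rangle.$$

By (6),

$$e(w)\ge\lambda^{-1}\Delta(w,y)+r^{-1}\|Tw-s\|^p. \tag{12}$$

Thus $e(w)=0$ implies $y=w$, $s=Tw$, $g(w)=0$ and $w\in\Upsilon$. Conversely, $e$ vanishes on $\Upsilon$ by the uniqueness in Lemma 2.

The inner procedure is a shrinking projection method in which a set may split into several. It depends on an integer $n\ge1$ and an anchor $c\in E_1$. A *node* is a pair $(D,x^-)$, where $D$ is a nonempty polyhedron and $x^-\in E_1$. Its *value* is $\Delta(c,\Pi_Dc)$.

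**Procedure $S_n(c)$.** Begin with a list containing only the node $(E_1,c)$.

*Step 1.* If the list is empty, return $n\bar u$ (failure). Otherwise remove a node $(D,x^-)$ of least value, choose $\theta\in[-\Theta,\Theta]$, and put
$$x=\Pi_Dc,\qquad w=x+\theta(x-x^-).$$

*Step 2.* If $e(w)+\|w-x\|\le1/n$, return $x$.

*Step 3.* Put $\delta=\omega^{-1}(e(w)/n)$ and form the sets

$$\begin{aligned}
D_0&=\{z\in D:\langle g(w),w-z\rangle\ge e(w)/2\},\\
D_i&=\{z\in D:\langle\phi_i,z-w\rangle\ge\delta\}\qquad(i\ge1,\text{ only if }e(w)>0).
\end{aligned} \tag{13}$$

Add to the list each pair $(D_i,x)$, $i\ge0$, for which $D_i$ is nonempty and the value is at most $n$. Go to Step 1.

Step 3 is a finite operation. Indeed, let $\rho$ bound the norm on $\{z:\Delta(c,z)\le n\}$. An index $i\ge1$ can be retained only if $\|\phi_i\|(\rho+\|w\|)\ge\delta>0$, and this holds for a finite initial segment of indices. The symbol $S_n(c)$ denotes any possible output.

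The outer iteration keeps a list of *centers*, whose purpose is to prevent oscillation between different solutions.

**Algorithm SABPM** (self-adaptive branching projection method). Choose $x_0\in E_1$ and $\varepsilon_1=\varepsilon>0$, and start with the single center $v_0=x_0$. At iteration $n\ge1$, let $(v_0,\dots,v_k)$ be the current centers.

1. For $0\le j\le k$ put
$$h_j=\sum_{i=0}^j\Delta(v_i,\cdot),\qquad c_j=J^{-1}\Big(\frac1{j+1}\sum_{i=0}^jJv_i\Big),\qquad u_n^j=S_n(c_j).$$

2. Let $\ell_n$ be the largest $\ell\in\{0,\dots,k\}$ such that
$$h_j(u_n^j)\le h_{j-1}(u_n^{j-1})+2^{-j}\varepsilon_n\quad\text{for all }1\le j\le\ell. \tag{14}$$
Set $x_n=u_n^{\ell_n}$, and replace the centers by $(v_0,\dots,v_{\ell_n},x_n)$.

3. Write $u_n=u_n^0$, and put
$$d_n=J^{-1}(2Jx_0-Ju_n),\qquad u_n'=S_n(d_n),\qquad\gamma_n=\Delta(d_n,u_n)-\Delta(d_n,u_n').$$
Set $\varepsilon_{n+1}=\varepsilon_n/2$ if $\gamma_n\le\varepsilon_n$, and $\varepsilon_{n+1}=\varepsilon_n$ otherwise.

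As in (3), the only subproblems are resolvents of maximal monotone operators and Bregman projections onto polyhedra. The algorithm uses neither $\|T\|$, nor the constants in Definition 2, nor a bound on a solution. Three lemmas prepare the convergence theorem.

**Lemma 4.** *Assume (i)–(iv).*

*(a) The quantities $y,a,s,b$ and $g(w)$ are bounded when $w$ ranges over a bounded set.*

*(b) For each $M>0$ there is $L>0$ such that, for $z\in\Upsilon$ and $\|w\|,\|z\|\le M$,*

$$\langle g(w),w-z\rangle\ge e(w)-L\,\omega(\nu(z-w)). \tag{15}$$

*(c) If $w_k\rightharpoonup z$ and $e(w_k)\to0$, then $z\in\Upsilon$. In particular, $\Upsilon$ is closed.*

**Proof.** (a) Let $\|w\|\le M$. By (S1), choose $a'\in A_wy'$ and $b'\in B_ws'$ with all four norms at most $L$. Monotonicity of $A_w$ gives $\langle Jw-Jy-\lambda a',y-y'\rangle\ge0$, whence

$$\|y\|^p\le L\|y\|^{p-1}+(M^{p-1}+\lambda L)(\|y\|+L).$$

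Put $d=Tw-s$ and $K=M\|T\|+L$. Monotonicity of $B_w$ gives $\langle Jd-rb',Tw-s'-d\rangle\ge0$, whence

$$\|d\|^p\le K\|d\|^{p-1}+rL(K+\|d\|).$$

Since $p>1$, these inequalities bound $y$ and $d$. The remaining bounds follow from (11).

(b) We have

$$\langle g(w),w-z\rangle-e(w)=\langle a,y-z\rangle+\langle b,s-Tz\rangle.$$

Since $0\in A_zz$ and $0\in B_z(Tz)$, part (a) allows us to apply (S2) to both terms, with a radius depending only on $M$.

(c) Let $y_k,a_k,s_k,b_k$ correspond to $w_k$. Part (a), (12) and Lemma 1 give $w_k-y_k\to0$, $a_k\to0$, $Tw_k-s_k\to0$ and $b_k\to0$. Hence $y_k\rightharpoonup z$ and $s_k\rightharpoonup Tz$. For any fixed $a'\in A_zy'$, condition (S2) provides $L$ such that

$$\langle a_k-a',y_k-y'\rangle\ge-L\,\omega(\nu(w_k-z))\quad\text{for all }k.$$

The right side tends to $0$ because $\nu$ is compact. Thus $\langle-a',z-y'\rangle\ge0$, and maximality of $A_z$ yields $0\in A_zz$. The same argument with $b_k$ and $s_k$ yields $0\in B_z(Tz)$. □

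**Lemma 5.** *Assume (i)–(iv).*

*(a) Procedure $S_n(c)$ stops after finitely many steps.*

*(b) For any sequence of anchors $\{c^{(n)}\}$, every weak subsequential limit of $\{S_n(c^{(n)})\}$ belongs to $\Upsilon$.*

*(c) If $\Upsilon\ne\emptyset$, then for each $M>0$ there is $N$ such that*

$$\Delta(c,S_n(c))\le m(c)\quad\text{whenever }n\ge N\text{ and }\|c\|\le M. \tag{16}$$

**Proof.** (a) Suppose that the procedure does not stop. The nodes removed in Step 1 then form an infinite, finitely branching tree. By König's lemma it has an infinite branch, with sets $D^0\supset D^1\supset\cdots$ and corresponding points $x^j,w^j$.

The values $\Delta(c,x^j)$ are nondecreasing and at most $n$. Hence $\{x^j\}$ is bounded, and (9) gives

$$\Delta(x^j,x^{j+1})\le\Delta(c,x^{j+1})-\Delta(c,x^j)\to0.$$

By Lemma 1(b), $x^{j+1}-x^j\to0$. Since $\|w^j-x^j\|\le\Theta\|x^j-x^{j-1}\|$, both $w^j-x^j$ and $w^j-x^{j+1}$ tend to $0$.

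The test in Step 2 is never passed, so $e(w^j)>1/(2n)$ for large $j$. As $x^{j+1}\in D^{j+1}$, (13) shows that for each such $j$

$$\|g(w^j)\|\,\|w^j-x^{j+1}\|\ge\frac1{4n}\qquad\text{or}\qquad\|\phi_1\|\,\|w^j-x^{j+1}\|\ge\omega^{-1}\Big(\frac1{2n^2}\Big).$$

Both left sides tend to $0$ by Lemma 4(a), a contradiction.

(b) A weakly convergent subsequence is bounded, so it contains only finitely many failure outputs $n\bar u$. Its other terms pass the test in Step 2, and Lemma 4(c) applies to the corresponding points $w$.

(c) Fix $z_0\in\Upsilon$. Choose $M_1$ so that $\|c\|\le M$ and $\Delta(c,x)\le\Delta(c,z_0)$ imply $\|x\|\le M_1$. Let $L$ be the constant in (15) for the radius $(1+2\Theta)M_1$, and take

$$N\ge\max\Big\{2L,\ \sup_{\|c\|\le M}\Delta(c,z_0)\Big\}.$$

Let $n\ge N$ and $\|c\|\le M$, and let $z\in\Upsilon$ satisfy $\Delta(c,z)\le\Delta(c,z_0)$. We claim that, whenever Step 1 begins, $z$ lies in the set of some listed node.

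This is true initially. If it is true at some stage, the selected node satisfies

$$\Delta(c,x^-)\le\Delta(c,x)\le\Delta(c,z). \tag{17}$$

The first inequality holds because $x^-$ is the projection of $c$ onto a set containing $D$. The second holds because the selected node has least value. Consequently $\|w\|\le(1+2\Theta)M_1$.

If $z\notin D$, a node containing $z$ remains in the list. Suppose that $z\in D$ and that Step 3 is reached. There are three cases.

- If $e(w)=0$, then $g(w)=0$ and $z\in D_0$.
- If $e(w)>0$ and $\nu(z-w)\le\delta$, then (15) gives $\langle g(w),w-z\rangle\ge(1-L/n)e(w)\ge e(w)/2$. So $z\in D_0$.
- If $e(w)>0$ and $\nu(z-w)>\delta$, then (10) gives $z\in D_i$ for some $i\ge1$.

A set containing $z$ has value at most $\Delta(c,z)\le n$, so it is retained. This proves the claim.

The procedure therefore cannot fail, and its output satisfies (17). Taking the infimum over $z$ gives (16). □

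**Lemma 6.** *Assume (i)–(iv). Let $c\in E_1$, and let $\{z_n\}$ be a bounded sequence whose weak subsequential limits lie in $\Upsilon$. Then $\liminf_n\Delta(c,z_n)\ge m(c)$. If also $\limsup_n\Delta(c,z_n)\le m(c)$, then $P(c)\neq\emptyset$ and $\operatorname{dist}(z_n,P(c))\to0$.*

**Proof.** Every subsequence has a further subsequence $z_{n_k}\rightharpoonup z\in\Upsilon$. Weak lower semicontinuity gives

$$m(c)\le\Delta(c,z)\le\liminf_k\Delta(c,z_{n_k}),$$

which proves the first assertion. Under the additional hypothesis, $z\in P(c)$ and $\Delta(c,z_{n_k})\to\Delta(c,z)$. Then $\|z_{n_k}\|\to\|z\|$ by (5), so $z_{n_k}\to z$ by Lemma 1(a). □

**Theorem 1.** *Assume (i)–(iv), and let $\{x_n\}$ and $\{u_n\}$ be generated by Algorithm SABPM. If $\Upsilon\ne\emptyset$, the following hold.*

*(a) The sequence $\{x_n\}$ converges strongly to a point $x^*\in\Upsilon$, and $\Delta(x_0,x^*)\le m(x_0)+\varepsilon$.*

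*(b) If $\Upsilon$ is convex, then $x^*=\Pi_\Upsilon x_0$.*

*(c) The set $P(x_0)$ is nonempty and $\operatorname{dist}(u_n,P(x_0))\to0$. Thus $\{u_n\}$ converges strongly to the nearest solution whenever that solution is unique. This is the case for all $x_0$ in a dense $G_\delta$ subset of $E_1$.*

*If $\Upsilon=\emptyset$, then $\|x_n\|\to\infty$.*

**Proof.** The algorithm is well defined by Lemma 5(a). Each $x_n$ is an output of $S_n$. If $\Upsilon=\emptyset$, Lemma 5(b) and reflexivity exclude bounded subsequences, so $\|x_n\|\to\infty$. From now on let $\Upsilon\ne\emptyset$.

*Boundedness.* Since $u_n=S_n(x_0)$, Lemmas 5 and 6 show that $\{u_n\}$ is bounded, that $P(x_0)\neq\emptyset$, and that

$$\Delta(x_0,u_n)\to m(x_0),\qquad\operatorname{dist}(u_n,P(x_0))\to0. \tag{18}$$

Summing (14) gives

$$\Delta(x_0,x_n)\le h_{\ell_n}(x_n)\le\Delta(x_0,u_n)+\varepsilon_n. \tag{19}$$

Hence $\{x_n\}$ is bounded. Every center is $x_0$ or an earlier iterate, so all centers and all anchors $c_j,d_n$ lie in one ball. There is therefore $N$ such that (16) holds for every call made at an iteration $n\ge N$. The outputs of these calls are uniformly bounded. By (7), $h_j-(j+1)\Delta(c_j,\cdot)$ is constant, so

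$$h_j(u_n^j)\le h_j(z)\quad\text{and}\quad\Delta(d_n,u_n')\le\Delta(d_n,z)\qquad(z\in\Upsilon,\ n\ge N). \tag{20}$$

*Case 1: $\varepsilon_n$ is halved infinitely often.* Then $\varepsilon_n\to0$. Let $z\in P(x_0)$. At an iteration $n\ge N$ where halving occurs, (20) gives $\Delta(d_n,u_n)\le\Delta(d_n,z)+\varepsilon_n$. By (7), $\Delta(d_n,\cdot)$ differs from $2\Delta(x_0,\cdot)-\Delta(u_n,\cdot)$ by a constant. Therefore

$$\Delta(u_n,z)\le2\big(m(x_0)-\Delta(x_0,u_n)\big)+\varepsilon_n.$$

By (18) and Lemma 1(b), $u_n\to z$ along these iterations. Since $z\in P(x_0)$ was arbitrary, $P(x_0)$ is a singleton. By (18) and (19), $\limsup_n\Delta(x_0,x_n)\le m(x_0)$. Lemmas 5(b) and 6 now show that $\{x_n\}$ converges to the point of $P(x_0)$.

*Case 2: $\varepsilon_n=\bar\varepsilon>0$ for all large $n$.* We prove by induction on $j$ that

$$\ell_n\ge j\quad\text{for all large }n. \tag{21}$$

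This is trivial for $j=0$. Suppose it holds for $j-1$. After some iteration the centers $v_0,\dots,v_{j-1}$ no longer change, so $h_{j-1}$ and $c_{j-1}$ are fixed. Put $\mu_{j-1}=\inf_\Upsilon h_{j-1}$. Lemmas 5 and 6 give

$$h_{j-1}(u_n^{j-1})\to\mu_{j-1},\qquad\operatorname{dist}(u_n^{j-1},P(c_{j-1}))\to0. \tag{22}$$

Let $\eta=2^{-j-1}\bar\varepsilon$. By (22) and (6), there is $n_1\ge N$ such that, for every $n\ge n_1$, we have $\varepsilon_n=\bar\varepsilon$, $\ell_n\ge j-1$, and

$$h_{j-1}(u_n^{j-1})\ge\mu_{j-1}-\eta,\qquad\Delta(u_n^{j-1},z_n)\le\eta\ \text{ for some }z_n\in P(c_{j-1}).$$

If $\ell_n\ge j$ for all $n\ge n_1$, there is nothing to prove. Otherwise $\ell_t=j-1$ for some $t\ge n_1$, and iteration $t$ sets $v_j=u_t^{j-1}$. At any later iteration $n$ at which $v_j$ still has this value, (20) gives

$$h_j(u_n^j)\le h_j(z_t)=\mu_{j-1}+\Delta(u_t^{j-1},z_t)\le h_{j-1}(u_n^{j-1})+2\eta.$$

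This is the $j$th inequality in (14). Hence $\ell_n\ge j$, and $v_j$ is kept. Induction on $n$ proves (21).

Every center is thus eventually constant, and we now write $v_j$ for its final value. Fix $j\ge1$. For large $n$, summing (14) from $j$ to $\ell_n$ gives

$$h_{j-1}(x_n)+\Delta(v_j,x_n)\le h_{\ell_n}(x_n)\le h_{j-1}(u_n^{j-1})+2^{1-j}\bar\varepsilon.$$

Lemmas 5(b) and 6 give $\liminf_nh_{j-1}(x_n)\ge\mu_{j-1}$. Together with (22), this yields

$$\limsup_n\Delta(v_j,x_n)\le2^{1-j}\bar\varepsilon.$$

All these points lie in one ball. By Lemma 1(b), $\limsup_n\|x_n-v_j\|\to0$ as $j\to\infty$. Hence $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in $\Upsilon$ by Lemma 5(b), and (18) and (19) give $\Delta(x_0,x^*)\le m(x_0)+\varepsilon$. The two cases prove (a).

*Proof of (b).* Let $\Upsilon$ be convex and put $z=\Pi_\Upsilon x_0$. By (18), $u_n\to z$, so $d_n\to d:=J^{-1}(2Jx_0-Jz)$. Since $Jd-Jz=2(Jx_0-Jz)$, characterization (8) shows that $z=\Pi_\Upsilon d$.

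The functions $\Delta(d_n,\cdot)$ converge to $\Delta(d,\cdot)$ uniformly on bounded sets. Applying Lemmas 5(b) and 6 to $\{u_n'\}$, we obtain

$$\limsup_n\gamma_n\le\Delta(d,z)-m(d)=0.$$

This rules out Case 2, in which $\gamma_n>\bar\varepsilon$ for all large $n$. Case 1 then gives $x_n\to z$.

*Proof of (c).* In view of (18), only generic uniqueness remains. We use the standard differentiability argument. The function

$$\Phi(\xi)=\sup_{z\in\Upsilon}\big(\langle\xi,z\rangle-\tfrac1p\|z\|^p\big)$$

is finite, convex and bounded above on bounded subsets of $E_1^*$, hence continuous. A continuous convex function on a reflexive space is Fréchet differentiable on a dense $G_\delta$ set [28]. Each $z\in P(c)$ attains the supremum for $\xi=Jc$, so it is a subgradient of $\Phi$ at $Jc$. Thus $P(c)$ is a singleton whenever $\Phi$ is differentiable at $Jc$. Since $J$ is a homeomorphism, the assertion follows. □

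In the monotone case we recover the conclusion of [6, Theorem 1], with no assumption of $p$-uniform convexity.

**Corollary 1.** *Assume (i) and (ii). Let $A$ and $B$ be maximal monotone, with $\Upsilon=A^{-1}0\cap T^{-1}(B^{-1}0)\neq\emptyset$. Take $A_u=A$, $B_u=B$, $\nu=0$ and $\phi_i=0$. Then Procedure $S_n$ never branches, and both $\{x_n\}$ and $\{u_n\}$ converge strongly to $\Pi_\Upsilon x_0$.*

**Proof.** Conditions (S1) and (S2) are immediate. The sets $D_i$ with $i\ge1$ are empty, and $\Upsilon$ is convex. Apply Theorem 1. □

We next examine the limits of Theorem 1. A *method* is a deterministic rule which, at each step, either outputs a point or queries a point $u\in E_1$ and is told the entire operators $A_u$ and $B_u$. Its action depends only on the earlier answers and on the fixed data $E_1,E_2,T,\nu,\omega$. It *solves* a problem strongly (weakly) if it produces infinitely many outputs and they converge strongly (weakly) to a solution.

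**Theorem 2.** *Assume (i) and (ii), let $\nu$ be a continuous seminorm on $E_1$, and let $\omega(t)=t$. Consider all problems (4) that have $(\nu,\omega)$-semimonotone data and at least one solution. The following are equivalent.*

*(a) The seminorm $\nu$ is compact.*

*(b) Some method solves all these problems strongly.*

*(c) Some method solves all these problems weakly.*

**Proof.** Theorem 1, with $\theta=0$ and a fixed rule for breaking ties, gives (a)⇒(b). Clearly (b)⇒(c). Suppose that a method as in (c) exists and that $\nu$ is not compact.

Rescaling $\nu$ does not change the class of problems, so assume $\nu\le\|\cdot\|$. There is $\kappa\in(0,1/4]$ such that the unit ball is not covered by finitely many sets of the form $\{x:\nu(x-u)<4\kappa\}$. Choose $\bar z$ with $\nu(\bar z)=3$. By the Hahn–Banach theorem, there is $\chi\in E_1^*$ with $|\chi|\le\nu$ and $\chi(\bar z)=3$.

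If $f:E_1\to\mathbb R$ is $1$-Lipschitz with respect to $\nu$, the operators $A_u\equiv\{f(u)\chi\}$ and $B_u\equiv\{0\}$ form $(\nu,\omega)$-semimonotone families, and $\Upsilon=f^{-1}(0)$. A query at $u$ reveals only $f(u)$. We construct $f$ while the method runs.

A *chain* is a finite or infinite sequence $(z_k,\rho_k)_{k\ge0}$ with

$$\rho_0=1,\qquad0<\rho_{k+1}\le\kappa\rho_k,\qquad\|z_{k+1}-z_k\|\le\rho_k/2.$$

Put $t_k=\sum_{i>k}\kappa^i$ and $\sigma_k=\kappa^k/\rho_k$, so that $\sigma_{k+1}\ge\sigma_k$. Associate with the chain the functions

$$f_k(x)=t_k+\sigma_k\big(\nu(x-z_k)-\rho_k\big)_+.$$

If $\nu(x-z_{k+1})\ge2\rho_{k+1}$, then

$$f_{k+1}(x)=t_k+\sigma_{k+1}\big(\nu(x-z_{k+1})-2\rho_{k+1}\big)\ge f_k(x), \tag{23}$$

because the bracket is nonnegative and at least $\nu(x-z_k)-\rho_k$. In the opposite case $\nu(x-z_k)<\rho_k$, so $f_k(x)=t_k$. These two cases show that

$$f_{k+1}\ge f_k-\kappa^{k+1}\quad\text{on }E_1. \tag{24}$$

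They also show that $\nu(x-z_k)>\rho_k$ implies both $f_{k+1}(x)\ge f_k(x)$ and $\nu(x-z_{k+1})>\rho_{k+1}$. By induction,

$$\nu(x-z_0)>1\quad\Longrightarrow\quad f_k(x)\ge t_0>0\ \text{ for all }k. \tag{25}$$

Start a positive chain at $\bar z$ and a negative chain at $-\bar z$, and declare the positive one active. Proceed by the following rules.

- Answer each query with the minimum of the functions constructed so far in both chains.
- After every query or output, extend the active chain by one term, so that $\nu(u-z_{k+1})\ge2\rho_{k+1}$ for every point $u$ queried so far. By the choice of $\kappa$, this can be done with $\rho_{k+1}=\kappa\rho_k$.
- Change the active chain after an output $x$ with $\chi(x)>1$ if the positive chain is active, or with $\chi(x)<-1$ if the negative chain is active.

Let $f$ be the infimum of all the functions constructed. All $\sigma_k$ equal $1$, so $f\ge0$ is $1$-Lipschitz with respect to $\nu$. By (23), it agrees with every answer given. At least one chain is infinite. Its points converge to some $z_\infty$ with $\nu(z_\infty-z_k)\le\rho_k$, so $f(z_\infty)\le t_k$ for all $k$. Thus $f$ has a zero, and the outputs must converge weakly to a zero $z$ of $f$.

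Suppose that the positive chain is eventually always active. The negative chain is then finite, and its functions have a positive lower bound. By (25), $\nu(z-\bar z)\le1$, so $\chi(z)\ge2$. The outputs therefore force another change, a contradiction. The same argument applies to the negative chain. Hence there are infinitely many changes, so the values of $\chi$ at the outputs do not converge. This contradicts weak convergence. □

The next result shows that some knowledge of a gauge is needed. It also shows that no single sequence can have the properties of both $\{x_n\}$ and $\{u_n\}$ in Theorem 1. In particular, the tolerance in Theorem 1(a) cannot be removed.

**Proposition 1.** *Consider the equation $f(z)=0$ on $\mathbb R$, where a query at $u$ reveals $f(u)$.*

*(a) No method solves it for every continuous $f$ that has a zero.*

*(b) No method solves it for every $1$-Lipschitz $f$ that has a zero and, in addition, converges to the zero of least absolute value whenever that zero is unique.*

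**Proof.** (a) Repeat the preceding construction with $\nu=|\cdot|$, $\kappa=1/4$, $\bar z=3$ and $\chi(x)=x$. To extend a chain, choose $z_{k+1}$ different from all queried points, and then take $\rho_{k+1}$ small enough. By (24), the successive minima converge uniformly, so $f$ is continuous. The rest of the argument is unchanged.

(b) Suppose such a method exists, and begin with $f=0$. To *raise* $f$ on a compact interval $I$ means to replace it by $\max\{f,(\eta-\operatorname{dist}(\cdot,I))_+\}$, where $\eta>0$ is smaller than all earlier answers. Before answering a query at $u$, raise $f$ on $\{u\}$. All answers are then positive, and no later raising alters them.

We work in phases. A phase begins with a sign $\sigma$ and a nondegenerate interval $[\alpha,\beta]\subset[1,2]$ on which $f(t)=f(-t)=0$. Initially $\sigma=1$ and $[\alpha,\beta]=[1,2]$. Put $\tau=(\alpha+\beta)/2$, raise $f$ on $\sigma[-\tau,\alpha]$, and run the method until it outputs $x$ with $\sigma x>1/2$. Choose the numbers $\eta$ used in this phase to have sum less than $(\beta-\alpha)/8$. Then, even in the limit of an infinite phase, each of the sets

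$$\{t\in[\alpha,\tau]:f(\sigma t)=0\},\qquad\{t\in[\tau,\beta]:f(t)=f(-t)=0\}$$

has measure at least $(\beta-\alpha)/4$.

If the phase never ended, the limit function would be $1$-Lipschitz, with a zero in $\sigma[\alpha,\tau]$ and none in $\sigma[-\tau,\alpha]$. Its zero of least absolute value would be unique and lie in $\sigma[\alpha,\tau]$. The outputs would converge to it and end the phase, a contradiction.

So the phase ends after finitely many raisings. The second set above is then a finite union of closed intervals, one of which is nondegenerate. Begin the next phase with that interval and the opposite sign.

The final function is $1$-Lipschitz, agrees with all answers, and vanishes at a common point of the nested intervals. Yet the outputs exceed $1/2$ and fall below $-1/2$ infinitely often, a contradiction. □

## 4. Applications

Throughout this section, (i)–(iii) are in force.

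### 4.1. Application to Minimization Problems with Nonlinear Coupling

Let $F:E_1\to E_1^*$ and $H:E_1\to E_2$. Suppose that for every $M>0$ there is $L>0$ with

$$\|Fu-Fv\|+\|Hu-Hv\|\le L\,\omega(\nu(u-v))\qquad(\|u\|,\|v\|\le M). \tag{26}$$

For maximal monotone operators $A$ on $E_1$ and $B$ on $E_2$, consider the problem

$$0\in Az+Fz,\qquad0\in B(Tz+Hz). \tag{27}$$

Subdifferentials of proper, convex, lower semicontinuous functions $\vartheta$ and $\psi$ are maximal monotone [28]. With $A=\partial\vartheta$, $B=\partial\psi$ and $F=0$, problem (27) asks for $z\in\operatorname{Argmin}\vartheta$ with $Tz+Hz\in\operatorname{Argmin}\psi$.

**Theorem 3.** *Under (26), Algorithm SABPM with $A_u=A+Fu$ and $B_u=B(\cdot+Hu)$ satisfies all conclusions of Theorem 1 for problem (27). The points in (11) are*

$$y=R_\lambda^AJ^{-1}(Jw-\lambda Fw),\qquad s=Q_r^B(Tw+Hw)-Hw.$$

**Proof.** The graphs of $A_u$ and $B_u$ are translates of those of $A$ and $B$, so these operators are maximal monotone. By (26), $F$ and $H$ are bounded on bounded sets, which gives (S1). Let $a\in A_uy$, $a'\in A_vy'$, $b\in B_us$ and $b'\in B_vs'$. Monotonicity of $A$ and $B$ gives

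$$\langle a-a',y-y'\rangle\ge\langle Fu-Fv,y-y'\rangle,\qquad\langle b-b',s-s'\rangle\ge-\langle b-b',Hu-Hv\rangle.$$

Hence (S2) follows from (26). The formulas for $y$ and $s$ follow from Lemma 2. □

**Remark 2.** Any two weak-to-norm sequentially continuous maps $F,H$ satisfy (26) for some compact $\nu$ and some gauge $\omega$; compare [29]. Indeed, by the Eberlein–Šmulian theorem they are weak-to-norm continuous on each ball, and uniformly so by weak compactness. For each integer $k\ge1$ there are thus a finite set $\Phi_k$ of functionals of norm at most $1/k$, and a number $\delta_k>0$, with the following property. The left side of (26) is at most $1/k$ whenever $\|u\|,\|v\|\le k$ and $|\langle\phi,u-v\rangle|\le\delta_k$ for all $\phi\in\Phi_k$. We may assume that $\delta_k$ decreases strictly to $0$. It suffices to take $\nu(x)=\sup\{|\langle\phi,x\rangle|:\phi\in\bigcup_k\Phi_k\}$ and a gauge with $\omega(\delta_{k+1})=1/k$.

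**Example 1.** Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $E_1$ be the space of divergence-free fields in $H_0^1(\Omega)^3$, with norm $\|\nabla u\|_{L^2}$, and take $p=2$. For viscosity $\mu>0$ and force $f\in H^{-1}(\Omega)^3$, the stationary Navier–Stokes equations read $\mu Jz+Fz=0$, where

$$\langle Fu,v\rangle=-\int_\Omega(u\otimes u):\nabla v-\langle f,v\rangle.$$

A solution always exists [30, Chapter II, Theorem 1.2]. The seminorm $\nu=\|\cdot\|_{L^4}$ is compact by the Rellich–Kondrachov theorem, and Hölder's inequality gives

$$\|Fu-Fv\|\le(\nu(u)+\nu(v))\,\nu(u-v).$$

Theorem 3 applies with $A=\mu J$, $B=0$, $H=0$ and $\omega(t)=t$. The whole sequence $\{x_n\}$ therefore converges in $H_0^1(\Omega)^3$ to a solution, for every viscosity, force and starting point. Each resolvent $y=(w-\lambda J^{-1}Fw)/(1+\lambda\mu)$ requires one linear Stokes solve.

### 4.2. Application to Quasi-Equilibrium Problems

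For $i=1,2$, let $G_i:E_i\times E_i\to\mathbb R$ be bounded on bounded sets and satisfy the following conditions.

(A1) $G_i(x,x)=0$ for all $x$.

(A2) $G_i(x,y)+G_i(y,x)\le0$ for all $x,y$.

(A3) $\limsup_{t\downarrow0}G_i(x+t(z-x),y)\le G_i(x,y)$ for all $x,y,z$.

(A4) $G_i(x,\cdot)$ is convex and lower semicontinuous for all $x$.

For $u\in E_1$, let $K_i(u)\subset E_i$ be nonempty, closed and convex. Suppose that for each $M>0$ there is $L>0$ such that the Hausdorff distance satisfies

$$\operatorname{haus}(K_i(u),K_i(v))\le L\,\omega(\nu(u-v))\qquad(\|u\|,\|v\|\le M). \tag{28}$$

The split quasi-equilibrium problem asks for $z\in K_1(z)$ with $Tz\in K_2(z)$ and

$$G_1(z,t)\ge0\ \text{ for all }t\in K_1(z),\qquad G_2(Tz,t)\ge0\ \text{ for all }t\in K_2(z). \tag{29}$$

For $y\in K_1(u)$ put

$$A_uy=\{a\in E_1^*:G_1(y,t)\ge\langle a,t-y\rangle\text{ for all }t\in K_1(u)\},$$

and put $A_uy=\emptyset$ otherwise. Define $B_u$ in the same way from $G_2$ and $K_2$. Under (A1)–(A4), operators of this form are maximal monotone in reflexive, smooth and strictly convex spaces [31].

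**Theorem 4.** *Under these assumptions, Algorithm SABPM satisfies all conclusions of Theorem 1 for problem (29).*

**Proof.** Problem (29) is (4) for these families, so it suffices to verify (S1) and (S2). We treat $(A_u)$; the proof for $(B_u)$ is identical.

By convexity and boundedness, the functions $G_1(y,\cdot)$, with $y$ in a bounded set, have a common Lipschitz constant on each ball. For $\|u\|\le M$, (28) provides uniformly bounded points $y\in K_1(u)$. Any subgradient of $G_1(y,\cdot)$ at $y$ belongs to $A_uy$, and these subgradients are uniformly bounded. This proves (S1).

Let $u,v,y,y',a,a'$ be as in (S2), and put $h=\operatorname{haus}(K_1(u),K_1(v))$. By (28), $h$ is bounded in terms of $M$. Choose $t\in K_1(u)$ with $\|t-y'\|\le h$. With a Lipschitz constant $\Lambda$ depending only on $M$, we get

$$\langle a,y'-y\rangle\le G_1(y,t)+Mh\le G_1(y,y')+(\Lambda+M)h.$$

Adding the symmetric inequality and using (A2) gives $\langle a-a',y-y'\rangle\ge-2(\Lambda+M)h$. Now (28) yields (S2). □

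## 5. Conclusions

We have extended the self-adaptive inertial shrinking projection approach to split common null point problems with semimonotone operators. The main points are as follows.

1. Under (i)–(iv), the existence of a solution suffices for strong convergence of the whole sequence to a solution. The limit is nearest to $x_0$ up to a prescribed tolerance, and it equals $\Pi_\Upsilon x_0$ when $\Upsilon$ is convex.
2. Compared with [6], monotonicity is weakened to semimonotonicity and $p$-uniform convexity is dropped. Nonlinear couplings satisfying (26) and moving constraints satisfying (28) are covered, with no smallness condition.
3. For deterministic methods, compactness of the seminorm is the exact condition for solvability of the class with linear gauge. Neither knowledge of a gauge nor the tolerance can be removed in general.

We claim no rate of convergence. The class contains every Lipschitz system of equations in finite dimensions, and the number of nodes can be very large.
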